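# Surrogate Assisted Inference for Individual Risks in Dense Models with Square-Root Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ labeled outcomes and $p$ predictors, a debiased confidence interval for the risk score of a typical patient has length of order $\sqrt{p/n}$. It is uninformative when $p>n$, even under sparsity. We show that if coverage is required for a prescribed fraction of patients, the cost of inference is instead $p^{1/4}/\sqrt n$. We assume sub-Gaussian covariates with non-degenerate second moment, a coefficient vector of bounded Euclidean norm, an analytic link such as the logistic or probit, and $N\gg p$ unlabeled records. The covariate law is otherwise unknown, and the risk and imputation models may both be dense and mis-specified. For any preliminary fit of bounded norm, we estimate the distribution of its errors across patients. The Wasserstein error is $p^{1/4}/\sqrt n$ times a subpolynomial factor, plus a term that vanishes with $p/N$. This gives honest individual intervals whose length approaches that of an oracle knowing the error distribution. It also shows that $n\gg\sqrt p$ is necessary and sufficient for estimating the population distribution of risk. Accurate surrogates improve the rate, and we give lower bounds for both the rate and the leading constant of the length. The results concern statistical limits; we do not claim that the procedure is computationally efficient.

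## 1 Introduction

A predicted risk is most useful when it comes with a statement of its accuracy. Electronic health records (EHR) linked to biobanks offer many predictors $X$ and inexpensive surrogates $S$ for a large cohort. The disease status $Y$, however, is verified for only a small sample. Because polygenic risk models are dense, the labeled sample alone cannot estimate them.

Hou, Guo and Cai (2021) proposed the surrogate assisted semi-supervised (SAS) procedure for this setting. If a working imputation model for $Y$ given $(X,S)$ is sparse, SAS estimates a dense risk model consistently. Under further sparsity conditions, a debiasing step gives an interval for the risk score at a covariate vector $x$, with length of order $\|x\|_2/\sqrt n$.

Two difficulties remain. First, an actual patient typically has $\|x\|_2\asymp\sqrt p$, so the interval does not shrink unless $n\gg p$. In their main simulation with $n=p=500$, the standard errors for sampled patients are about 1.5 to 2 on the logit scale, although the point predictions are far more accurate. Second, the coverage guarantee depends on the sparsity of the imputation model. We ask whether an honest interval can reflect the actual accuracy of a dense risk model when $n\ll p$.

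In the supervised setting, inference at a fixed $x$ has been studied under sparsity by Guo et al. (2021) and Liang and Tan (2025), among others. Its limits for dense loadings are described by Cai and Guo (2017) and Xie and Huang (2026). We require coverage for most patients instead, as Cai, Low and Ma (2014) do for nonparametric bands. Without structural assumptions even this is impossible with short intervals (Barber, 2020). The scale $p^{1/4}/\sqrt n$ is familiar from confidence balls and signal detection (Li, 1989; Robins and van der Vaart, 2006; Ingster, Tsybakov and Verzelen, 2010; Nickl and van de Geer, 2013), and from discrete regression (Lee and Barber, 2021). A confidence ball bounds only the mean squared error across patients. Intervals of the right length require the whole error distribution. For non-Gaussian covariates this distribution depends on the direction of the estimation error, which cannot be estimated.

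In the semi-supervised setting, prediction-powered methods protect against a poor imputation for one target at a time (Angelopoulos et al., 2023; Sui et al., 2026). Closest to our work, Kong and Valiant (2018) showed that about $\sqrt p$ labels suffice to estimate the explained variance of a linear model with known covariance. They also treated the classification error of a logistic model with Gaussian covariates. Lee et al. (2023) went beyond Gaussian designs in linear models, by estimating moments of the linear predictor. Moment methods for generalized linear models (Chen, Liu and Mukherjee, 2024) rely on Gaussian identities or their universality. With a nonlinear link and a general design, the coefficient is an implicit nonlinear function of a $p$-dimensional mean, and the general theory of smooth functionals requires $p\ll n$ (Koltchinskii and Zhilova, 2021). To our knowledge, ours is the first result that reaches $p\ll n^2$ for such a model under an arbitrary, unknown sub-Gaussian design.

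Our procedure approximates the error distribution by polynomials in a mean vector and estimates those polynomials without bias. This follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). We borrow a conformal summation device from Barvinok (2016), and a minimum distance projection of the kind used by Zhu, Jiao and Steinhardt (2022). The main new ingredient is a Schatten-4 bound for moment tensors that is preserved under composition and inversion. It shows that each order of the expansion costs $p^{1/4}/\sqrt n$ rather than $\sqrt{p/n}$.

Section 2 defines the targets and Section 3 describes the procedure. Section 4 states the guarantees and lower bounds. All proofs are in the Supplementary Material.

## 2 Settings and Notations

Let $Y\in[0,1]$ be the outcome and $S$ the surrogates. The covariates $X\in\mathbb R^p$ have law $P$ and may include an intercept. For a known link $g$, define $\beta_0$ by

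$$
E[X\{Y-g(\beta_0^\top X)\}]=0 .
$$

The risk of a patient with covariates $x$ is $g(x^\top\beta_0)$. It equals $E(Y\mid X=x)$ when the working model holds, which we do not assume.

We are given an imputation $\hat Y=\hat Y(X,S)\in[0,1]$ and a preliminary coefficient $b$. Both are arbitrary and are treated as fixed. For example, they may be SAS estimates computed from separate data.

New patients come from a population $Q$. This may be $P$, a subgroup such as an ancestry group or a stratum of predicted risk, or another cohort. We observe independent i.i.d. samples of labeled records $(Y,X,S)$, unlabeled records $(X,S)$, and covariates from $Q$. Each sample is split into a fixed number of folds. A labeled fold has size $n$, and every other fold has size $N\ge\max(n,p)$.

Our first target is the error distribution

$$
F=\text{law of }x^\top(\beta_0-b),\qquad x\sim Q .
$$

When $b=0$, this is the distribution of the risk score itself.

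Our second target is a family of intervals $I(x)$ such that

$$
\Pr\big[\,Q\{x: x^\top\beta_0\in I(x)\}\ge1-\alpha\,\big]\ge1-\zeta . \tag{1}
$$

The intervals $g\{I(x)\}$ then cover the risks of a fraction $1-\alpha$ of patients. This is weaker than coverage at each fixed $x$. Let $\ell^*(\alpha)$ be the length of the shortest interval with $F$-mass at least $1-\alpha$. It is the best length for intervals $x^\top b+[l,u]$ when $F$ is known.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The Wasserstein distance is $W_1(F,F')=\int|F(t)-F'(t)|\,dt$. For a holomorphic map $\Phi$, the symmetric $l$-linear map $\Phi_l(u)=D^l\Phi(u)/l!$ is its $l$th Taylor coefficient at $u$.

Fix $M\ge2$. Let $\mathcal G$ be the class of laws on $\mathbb R^p$ with $E\exp\{(u^\top X)^2/M^2\}\le2$ for all unit vectors $u$. Let $\mathcal G_+\subset\mathcal G$ be the subclass with $E(XX^\top)\succeq I/M$. Unless stated otherwise, constants $c,C$ depend only on $M$ and $g$.

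A known number $v\le 1$ bounds the imputation error as in Assumption 3 below, and $v=1$ is always allowed. Put

$$
r_n=\Big(\frac{v\sqrt p}{n}\Big)^{1/2},\qquad \kappa_N=\Big\{\frac pN\log\frac{eN}p\Big\}^{1/2}.
$$

## 3 Methodology

### 3.1 Estimation of the Error Distribution

Suppose first that we know $\delta\in(0,2M]$ with $\|\beta_0-b\|\le\delta$. Put $\theta=(\beta_0-b)/\delta$ and $\varepsilon=r_n^2/\delta^2$. If $\varepsilon>\varepsilon_0$, let $\hat F$ be the point mass at zero. Otherwise set

$$
L=\lceil2M\log(1/\varepsilon)\rceil,\quad \tau=\frac{c_1}{\sqrt L},\quad K=\lceil e^{2/\tau}\rceil,\quad \Omega=\frac1{K^2\sqrt\varepsilon},\quad m=\lceil C_1\Omega^2\rceil .
$$

The constants $\varepsilon_0,c_1,C_1$, and $R_0$ below, depend only on $M$ and $g$ and are fixed in the proofs.

For a law $P'$ and a function $h$, define

$$
\Gamma(z;P',h)=\delta^{-1}E_{P'}[X\{h(b^\top X+\delta z^\top X)-h(b^\top X)\}].
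$$

Then $\theta$ solves $\Gamma(\theta;P,g)=\mu$, where $\mu=\delta^{-1}E[X\{Y-g(b^\top X)\}]$. The procedure has four steps, none of which attempts to estimate the vector $\theta$.

**Step (i): synthetic populations.** With $T=M\sqrt{\log(eN/p)}$, define

$$
d_1(P',P'')=\sup_{\|z\|\le R_0}\|\Gamma(z;P',g)-\Gamma(z;P'',g)\|,
$$

$$
d_2(Q',Q'')=\sup_{\|u\|\le1}\int_{-T}^T|Q'(u^\top x\le t)-Q''(u^\top x\le t)|\,dt .
$$

Let $P_N$ and $Q_N$ be the empirical laws of one fold from each population. Choose $\tilde P\in\mathcal G_+$ and $\tilde Q\in\mathcal G$ that minimize $d_1(\cdot,P_N)$ and $d_2(\cdot,Q_N)$ to within $1/N$. Both classes are separable in these distances, so the choices can be made measurably. This step is needed because the empirical laws need not have bounded sub-Gaussian norm.

**Step (ii): a polynomial inverse of the estimating equation.** Let $\chi$ be the characteristic function of the density $g'$. Let $g_L$ be a real antiderivative of

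$$
g_L'(t)=\frac1{2\pi}\int_{-L}^L\chi(\omega)e^{-i\omega t}\,d\omega .
$$

Put $\tilde\Gamma=\Gamma(\cdot\,;\tilde P,g_L)$, and let $Z$ be its local inverse at $0$. Define

$$
\varphi(z)=-\tau\log\{1-(1-e^{-1/\tau})z\},
$$

and let $w_k$ be the sum of the coefficients of $z^0,\dots,z^K$ in $\varphi(z)^k$. Our polynomial inverse is

$$
B(u)=\sum_{k=1}^Kw_k\,Z_k(0)[u,\dots,u].
$$

The weights extend the Taylor series of $Z$ beyond its radius of convergence.

**Step (iii): a polynomial distribution function.** Fix a Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Let $\mathcal K$ be its distribution function. Put $\psi_t(y)=\mathcal K\{\Omega(t-y)\}$, and let $\bar\psi_t$ be its Taylor polynomial of degree $m$ at $y=0$. Set

$$
\Phi^t(u)=E_{\tilde Q}\,\bar\psi_t\{x^\top B(u)\}.
$$

This is a polynomial in $u$ of degree at most $mK$.

**Step (iv): unbiased estimation.** Divide a fresh unlabeled fold into $n$ blocks $J_i$ of size $\lfloor N/n\rfloor$. The vectors

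$$
\xi_i=\frac1\delta\Big[X_i(Y_i-\hat Y_i)+\frac1{|J_i|}\sum_{j\in J_i}X_j\{\hat Y_j-g(b^\top X_j)\}\Big],\qquad i=1,\dots,n, \tag{2}
$$

are i.i.d. with mean $\mu$. For a polynomial $\Phi$ of degree at most $n$, an unbiased estimator of $\Phi(\mu)$ is

$$
\mathcal U\Phi=\sum_{k\ge0}\binom nk^{-1}\sum_{i_1<\dots<i_k}\Phi_k(0)[\xi_{i_1},\dots,\xi_{i_k}].
$$

Let $F^{\rm raw}(t)$ equal $\mathcal U\Phi^t$ for $|t|\le L$, zero for $t<-L$, and one for $t>L$. Among distribution functions with first absolute moment at most $M$, let $\hat F^\circ$ minimize the $L^1$ distance to $F^{\rm raw}$ to within $\varepsilon$. The estimator is $\hat F(t)=\hat F^\circ(t/\delta)$.

### 3.2 Inference for Individual Prediction

We first choose $\delta$ from separate folds. Form the vectors (2) without the factor $1/\delta$, and let $U$ be the average of their inner products over distinct pairs. For a large constant $C_2$, set

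$$
\hat\delta=\min\{2M,\ C_2(|U|^{1/2}+r_n/\sqrt\zeta)\}.
$$

Compute $\hat F$ with $\delta=\hat\delta$. Put $\hat e=2\mathcal E(\hat\delta)/\zeta$, where $\mathcal E$ is the bound in Theorem 1. Fix $a\in(0,\alpha)$, and let $[\hat l,\hat u]$ be a shortest interval with $\hat F$-mass at least $1-\alpha+a/2$. We report

$$
I(x)=x^\top b+\big[\hat l-2\hat e/a,\ \hat u+2\hat e/a\big]. \tag{3}
$$

## 4 Theory

Section 4.1 lists the assumptions. Sections 4.2 and 4.3 treat estimation and inference, and Section 4.4 gives lower bounds.

### 4.1 Assumptions

**Assumption 1.** The link $g$ is a distribution function. Its density is positive, and its characteristic function satisfies $|\chi(\omega)|\le Me^{-|\omega|/M}$.

**Assumption 2.** For a known $M$, we have $P\in\mathcal G_+$, $Q\in\mathcal G$, $\|\beta_0\|\le M$ and $\|b\|\le M$.

**Assumption 3.** For a known $v\in[\max(n/N,p^{-1/2}),1]$, we have $E\{(Y-\hat Y)^2XX^\top\}\preceq M^2vI$.

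The logistic and probit links satisfy Assumption 1. Assumption 2 allows discrete and dependent covariates. It bounds the second moment of the risk score but places no restriction on the support of $\beta_0$. Assumption 3 holds automatically with $v=1$, and smaller values describe accurate surrogates. No sparsity of the imputation model or of the inverse Hessian is assumed.

### 4.2 Estimation of the Error Distribution

**Theorem 1 (Error distribution).** *Under Assumptions 1–3, if $\|\beta_0-b\|\le\delta\le2M$, then*

$$
E\,W_1(\hat F,F)\le\mathcal E(\delta):=C\,r_n\exp\Big\{C\sqrt{\log_+(\delta/r_n)}\Big\}+C\,\delta\,\kappa_N .
$$

The exponential factor grows more slowly than any power of $\delta/r_n$. Hence $\mathcal E(\delta)\le C(\delta+r_n)$ always, and

$$
\mathcal E(\delta)=o(\delta)\qquad\text{when } \delta/r_n\to\infty\text{ and }N/p\to\infty . \tag{4}
$$

Taking $b=0$, $\delta=M$ and $v=1$ gives a result that needs neither a preliminary fit nor a useful surrogate.

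**Corollary 1 (Distribution of risk).** *Under Assumptions 1 and 2, suppose $N/p\to\infty$. The law of $g(x^\top\beta_0)$ under $Q$ can be estimated consistently in $W_1$, uniformly over these assumptions, if and only if $n/\sqrt p\to\infty$. In that case the expected error is at most*

$$
(p^{1/4}/\sqrt n)^{1-o(1)}+C\kappa_N .
$$

*If $Y$ is binary, $Q=P$ and the working model holds, the same bound applies to estimating the area under the ROC curve (AUC) of the true risk.*

Thus one can learn how risk is distributed in a population long before one can learn who is at risk. By comparison, learning the distribution of the *coefficients* of a linear model requires $p^{1-o(1)}$ observations (Fan et al., 2026).

The sub-Gaussian condition cannot simply be dropped. Let $X$ be uniform on $\{\sqrt p\,e_j:j\le p\}$, which is isotropic. Draw the $p$ risks independently from one of two laws on $[g(-1),g(1)]$ with equal first and second moments. If $n=o(p^{2/3})$, then with probability tending to one no category is labeled three times. Binary labels therefore cannot distinguish the two laws.

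The construction also applies to the standardized target of Hou, Guo and Cai (2021), without any of their sparsity conditions.

**Proposition 1.** *Under Assumptions 1–3, for every unit vector $x$ there is an estimator of $x^\top\beta_0$ with expected absolute error at most $C(\sqrt{v/n}+v\sqrt p/n+\sqrt{p/N})$.*

### 4.3 Honest Intervals with Oracle Length

**Theorem 2 (Individual risk intervals).** *Under Assumptions 1–3, fix $0<a<\alpha<1$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, the intervals (3) cover $x^\top\beta_0$ for a $Q$-fraction at least $1-\alpha$ of patients, and their common length is at most*

$$
\ell^*(\alpha-a)+C_{a,\zeta}\,\mathcal E(\|\beta_0-b\|).
$$

The procedure does not know $\|\beta_0-b\|$. If this error is much larger than $r_n$ and $N\gg p$, then by (4) the excess over $\ell^*(\alpha-a)$ is $o(\|\beta_0-b\|)$. If the error is $O(r_n)$, so is the length.

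**Corollary 2 (SAS as the preliminary fit).** *Under Assumptions 1 and 2, let $b$ be the SAS estimator computed on separate folds and projected onto the ball of radius $M$. Take $v=1$. Then (1) holds whether or not the imputation model is sparse.*

*Suppose also that the conditions of Theorem 1 of Hou, Guo and Cai (2021) hold, with $q$ surrogates, imputation sparsity $s_\gamma$, and $p\log p=o(N)$. Then the length of (3) is*

$$
O_p\Big(\sqrt{\frac{p\log p}N}+\sqrt{\frac{s_\gamma\log(p+q)}n}+\frac{p^{1/4}}{\sqrt n}\Big).
$$

Under these conditions the intervals shrink throughout $p\ll n^2$. Debiased intervals for typical patients shrink only when $p\ll n$.

### 4.4 Optimality

**Theorem 3 (Lower bounds).** *Let $b=0$, let $P=Q=N(0,I_p)$ be known, and allow $n$ labels and any amount of unlabeled data. All laws below have binary $Y$ and satisfy Assumptions 1–3.*

*(a) Let $\delta\ge\min(v,r_n)$. Every estimator of $F$, or of the law of $g(x^\top\beta_0)$, has expected $W_1$ error at least $c\min(v,r_n)$ at some law with $\|\beta_0\|\le\delta$.*

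*(b) Suppose a procedure satisfies (1) at every such law. At some law with $\beta_0=b$, with probability at least $1-3\zeta$, its intervals have length at least $c_{\alpha,\zeta}\min(v,r_n)$ for a fraction at least $1-3\alpha$ of patients.*

*(c) Let $v=1$, $p\to\infty$, $0<d\le M$ and $nd^2=o(p)$. Fix $0<z<z_{\alpha/2}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. For every procedure there are laws with $\|\beta_0\|=d$ under which the following event has probability tending to zero: all intervals have length at most $2zd$, and they cover a fraction at least $1-\alpha$ of patients.*

We have $\min(v,r_n)=r_n$ whenever $nv\ge\sqrt p$. In that range, (a) shows that the first term of Theorem 1 is optimal up to its subpolynomial factor. Part (b) shows that the floor $r_n$ in Theorem 2 is optimal up to a constant, even when the preliminary fit is exact.

In (c), $\ell^*(\alpha)=2z_{\alpha/2}d$. Theorem 2, with $a\to0$ slowly and $N\gg p$, attains this length to first order when $d\gg p^{1/4}/\sqrt n$. Hence, for $p^{1/4}/\sqrt n\ll d\ll\sqrt{p/n}$, the leading constant cannot be improved in this model, however the intervals are centered.

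## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* 382.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Statist.* 14.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. Preprint.

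Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.

Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *J. Mach. Learn. Res.* 22.

Hou, J., Guo, Z. and Cai, T. (2021). Surrogate assisted semi-supervised inference for high dimensional risk prediction. arXiv:2105.01264. Published in *J. Mach. Learn. Res.* 24 (2023).

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

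Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. Preprint.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Liang, L. and Tan, Z. (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

Nickl, R. and van de Geer, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* 41.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

Sui, Y., Zhou, J., Zhou, H. and Dai, X. (2026). Prediction-powered conditional inference. arXiv:2603.05575.

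Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.* 50.

# Supplementary Material

Appendix A proves the main results, using three lemmas whose proofs are in Appendix B. Appendix C states the standard facts (F1)–(F5) used throughout.

## A Proofs of Main Results

For a square-integrable complex random vector $V$, define

$$
\|V\|_\sharp=\|E(VV^*)\|_F^{1/2}.
$$

This is the Schatten-4 norm of the operator $u\mapsto V^*u$ into $L^2$, so it is a norm. It equals the Euclidean norm for a deterministic vector and the $L^2$ norm for a scalar. For an isotropic vector in $\mathbb R^p$ it equals $p^{1/4}$.

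For a scalar- or vector-valued $k$-linear map $A$, define

$$
[A]=\sup\big\{\|A(V_1,\dots,V_k)\|_\sharp:\ V_1,\dots,V_k\text{ independent},\ \|V_i\|_\sharp\le1\big\}.
$$

This norm dominates the multilinear operator norm and equals it when $k=1$. Symmetrization does not increase it. Functions of disjoint groups of independent vectors are independent, so

$$
[A(A^{(1)},\dots,A^{(k)})]\le[A]\prod_i[A^{(i)}] \tag{A.1}
$$

when the multilinear maps $A^{(i)}$ act on disjoint groups of arguments.

**Lemma A1 (Moment tensors).** *Let the law of $X$ be in $\mathcal G$, let $s\ge2$ and $s'=s/(s-1)$, and let $h$ be a complex function. Define*

$$
A(u_1,\dots,u_k)=E\Big\{h(X)\prod_iX^\top u_i\Big\},\qquad A'(u_1,\dots,u_k)=E\Big\{h(X)X\prod_iX^\top u_i\Big\}.
$$

*Then $[A]\le\|h\|_{L^{s'}}(Csk)^{k/2}$ and $[A']\le\|h\|_{L^{s'}}\{Cs(k+1)\}^{(k+1)/2}$.*

**Lemma A2 (Polynomial inverse).** *The constants $R_0,c_1,\varepsilon_0$ and a constant $c_2>0$ can be chosen so that the following holds. If $\varepsilon\le\varepsilon_0$ and $d_1(\tilde P,P)\le c_2$, then $\|B(\mu)\|\le2$ and*

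$$
\|B(\mu)-\theta\|\le C\{d_1(\tilde P,P)+\varepsilon\},\qquad [B_l(\mu)]\le C^l\,l^{\,l-1}\quad(1\le l\le K).
$$

**Lemma A3 (Synthetic populations).** *We have $E\,d_1(\tilde P,P)\le C\sqrt{p/N}$. The expected $W_1$ distance between the laws of $x^\top\theta$ under $\tilde Q$ and under $Q$ is at most $C\kappa_N$.*

### A1 Proof of Theorem 1

If $\varepsilon>\varepsilon_0$, the error is at most $M\delta\le Cr_n$. Suppose from now on that $\varepsilon\le\varepsilon_0$.

As $\varepsilon\to0$, $K$ grows faster than any power of $L$ and more slowly than any power of $1/\varepsilon$. Assumption 3 gives $\varepsilon\ge1/(4M^2n)$. Hence, once $C_1\ge1$ is fixed and $\varepsilon_0$ is small enough, we have $m\ge\Omega^2\ge L$ and $mK\le2C_1/(K^3\varepsilon)\le n$. The estimator is therefore well defined. Moreover, both quantities

$$
\Omega\sqrt{L\varepsilon}=\sqrt L/K^2,\qquad K\sqrt{mK\varepsilon}\le\sqrt{2C_1/K} \tag{A.2}
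$$

can be made smaller than any given constant.

Let $F^\circ$ be the law of $x^\top\theta$ under $Q$. We always have $W_1(\hat F^\circ,F^\circ)\le2M$. By Lemma A3 and Markov's inequality, the event $d_1(\tilde P,P)>c_2$ contributes at most $C\sqrt{p/N}$ to the expectation of this distance. We now condition on $\tilde P,\tilde Q$ outside that event, and write $y=x^\top B(\mu)$ with $x\sim\tilde Q$.

**Part 1: Polynomial approximation.** Two integrations by parts in the Fourier inversion formula give $|\mathcal K^{(j)}(t)|\le C^j/(1+t^2)$ for $j\ge1$. Thus

$$
|\psi_t^{(j)}(y)|\le(C\Omega)^jh_t(y),\qquad h_t(y)=\{1+\Omega^2(t-y)^2\}^{-1}.
$$

For $0\le j\le m$, put $i=m+1-j$. Taylor's theorem bounds $|\bar\psi_t^{(j)}(y)-\psi_t^{(j)}(y)|$ by $(C\Omega)^{m+1}|y|^i/i!$. By (F1), its $L^2$ norm is at most $(C\Omega)^j(C'\Omega/\sqrt i)^i$. Since $(C'\Omega/\sqrt i)^i\le4^{-i}e^{C''\Omega^2}$, a large enough $C_1$ gives

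$$
\|\bar\psi_t^{(j)}(y)-\psi_t^{(j)}(y)\|_{L^2}\le(C\Omega)^j2^{-m},\qquad0\le j\le m. \tag{A.3}
$$

Take $s=L$. Because $0\le h_t\le1$,

$$
\|h_t(y)\|_{L^{s'}}\le\{Eh_t(y)\}^{1-1/L}\le e\{Eh_t(y)+e^{-L}\}.
$$

Put $H_t=Eh_t(y)+2^{-L}$. Then $\|\bar\psi_t^{(j)}(y)\|_{L^{s'}}\le(C\Omega)^jH_t$ for all $j\ge1$, and

$$
\int_{-L}^LH_t\,dt\le\pi/\Omega+2L\,2^{-L}\le C/\Omega. \tag{A.4}
$$

**Part 2: Variance.** Substitute $\xi_i=\mu+(\xi_i-\mu)$ in the definition of $\mathcal U$ to obtain

$$
\mathcal U\Phi=\sum_{l\ge0}\binom nl^{-1}\sum_{i_1<\dots<i_l}\Phi_l(\mu)[\xi_{i_1}-\mu,\dots,\xi_{i_l}-\mu].
$$

Terms with different index sets are orthogonal. Assumption 3 gives $\operatorname{Cov}(\xi_1)\preceq Cv\delta^{-2}I$, and hence $\|\xi_1-\mu\|_\sharp^2\le Cn\varepsilon$. Using $\binom nl\ge(n/l)^l$, we get

$$
\operatorname{sd}(\mathcal U\Phi)\le\sum_{l\ge1}(Cl\varepsilon)^{l/2}[\Phi_l(\mu)]. \tag{A.5}
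$$

Let $A_j$ be the $j$th Taylor coefficient of $z\mapsto E_{\tilde Q}\bar\psi_t(x^\top z)$ at $B(\mu)$. Lemma A1 and Part 1 give

$$
[A_j]\le H_t(C\Omega)^j(CLj)^{j/2}/j!\le H_t(C\Omega\sqrt L)^jj^{-j/2}.
$$

By the chain rule, $\Phi^t_l(\mu)$ is the symmetrization of

$$
\sum_{j=1}^l\ \sum_{l_1+\dots+l_j=l,\ l_i\ge1}A_j\big(B_{l_1}(\mu),\dots,B_{l_j}(\mu)\big).
$$

There are $2^{l-1}$ terms. By Lemma A2, $[B_k(\mu)]\le C^kK^{k-1}$ for all $k\ge1$, since $B_k=0$ for $k>K$. Apply (A.1) and $(l/j)^{j/2}\le e^{l/2}$. For $l\le mK$,

$$
(Cl\varepsilon)^{l/2}[\Phi_l^t(\mu)]\le H_t\max_{1\le j\le l}\big(C\Omega\sqrt{L\varepsilon}\big)^j\big(CK\sqrt{l\varepsilon}\big)^{l-j}\le2^{-l}H_t,
$$

where the last step uses (A.2). Therefore $\operatorname{sd}(\mathcal U\Phi^t)\le H_t$. By (A.4),

$$
E\int_{-L}^L|\mathcal U\Phi^t-\Phi^t(\mu)|\,dt\le C/\Omega .
$$

**Part 3: Bias and conclusion.** By (A.3) with $j=0$, $\Phi^t(\mu)$ is within $2^{-m}$ of $E\psi_t(y)$. The latter is the distribution function of $y+V/\Omega$, where $V\sim\mathcal K$ is independent of $y$. This law is within $C/\Omega+M\|B(\mu)-\theta\|$ in $W_1$ of the law of $x^\top\theta$ under $\tilde Q$. The tails of $F^\circ$ outside $[-L,L]$ contribute at most $Ce^{-L^2/M^2}\le C/\Omega$.

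Lemmas A2 and A3 now bound the expected $L^1$ error of $F^{\rm raw}$, on the event considered, by $C(1/\Omega+\kappa_N)$. The final projection at most doubles this error and adds $\varepsilon\le1/\Omega$. Multiply by $\delta$ and note that

$$
\delta/\Omega=r_nK^2\le Cr_n\exp\{C\sqrt{\log(\delta/r_n)}\}.\qquad\blacksquare
$$

### A2 Proofs of Corollary 1 and Proposition 1

The link $g$ is Lipschitz, so Theorem 1 gives the upper bound in Corollary 1. Necessity follows from Theorem 3(a) with $v=1$.

For independent copies $\rho,\rho'$ of the true risk, Bayes' formula gives

$$
\mathrm{AUC}=\frac12+\frac{E|\rho-\rho'|}{4E\rho\,(1-E\rho)} .
$$

Both expectations are Lipschitz in $W_1$. Assumptions 1 and 2 keep $E\rho$ in a fixed compact subinterval of $(0,1)$, to which its estimate can be clipped. This proves Corollary 1.

For Proposition 1, take $b=0$ and $\delta=M$, and clip $M\,\mathcal U(x^\top B)$ to $[-M,M]$. If $\varepsilon>\varepsilon_0$, use zero instead. By Lemmas A2 and A3, the bias and the event $d_1(\tilde P,P)>c_2$ together contribute at most $C(\varepsilon+\sqrt{p/N})$.

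In the orthogonal expansion of Part 2, the term $l=1$ has variance at most $\|B_1(\mu)\|^2\|\operatorname{Cov}\xi_1\|/n\le Cv/n$. As in (A.5), the remaining terms have standard deviation at most

$$
C\varepsilon+\sum_{l=3}^K(CK^{3/2}\sqrt\varepsilon)^l\le C\varepsilon.\qquad\blacksquare
$$

### A3 Proofs of Theorem 2 and Corollary 2

Put $d=\|\beta_0-b\|$ and $\nu=E[X\{Y-g(b^\top X)\}]$. The Hessian bounds (B.1) below give $cd\le\|\nu\|\le Cd$. The statistic $U$ has mean $\|\nu\|^2$, and

$$
\operatorname{Var}U\le C(\|\nu\|^2v/n+pv^2/n^2)\le C(\|\nu\|^2r_n^2+r_n^4).
$$

By Chebyshev's inequality, $|U-\|\nu\|^2|\le\|\nu\|^2/2+Cr_n^2/\zeta$ with probability at least $1-\zeta/2$. For large $C_2$, this event implies

$$
d\le\hat\delta\le C(d+r_n/\sqrt\zeta),\qquad\text{and hence}\qquad \mathcal E(\hat\delta)\le C_\zeta\,\mathcal E(d).
$$

Given such a $\hat\delta$, Theorem 1 and Markov's inequality give $W_1(\hat F,F)\le\hat e$ with probability at least $1-\zeta/2$.

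On both events, $F$ and $\hat F$ have a coupling in which the two variables differ by more than $2\hat e/a$ with probability at most $a/2$. The interval in brackets in (3) therefore has $F$-mass at least $1-\alpha$.

Conversely, take an interval with $F$-mass at least $1-\alpha+a$ and enlarge it by $2\hat e/a$ on each side. The result has $\hat F$-mass at least $1-\alpha+a/2$. Thus (3) has length at most $\ell^*(\alpha-a)+8\hat e/a$, which proves Theorem 2.

For Corollary 2, apply Theorem 2 conditionally on $b$. Markov's inequality gives $\ell^*(\alpha-a)\le C_{\alpha,a}d$. Projection onto the ball does not increase $d$, so (F5) completes the proof. $\blacksquare$

### A4 Proof of Theorem 3

**Parts (a) and (b).** Let $\pi_0=g(0)$, and let $R\sim\mathrm{Bernoulli}(v)$ be independent of $X$. For a unit vector $u$ and $\lambda\in[0,1]$, set

$$
\Pr(Y=1\mid X,R)=\pi_0+R\lambda\pi_0(1-\pi_0)\operatorname{sign}(u^\top X).
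$$

Take $\hat Y=(1-R)Y+R\pi_0$ and $S=(R,\hat Y)$. Assumption 3 holds, and the law of $(X,S)$ does not depend on $(\lambda,u)$.

When $\lambda=0$, we have $\beta_0=0$. Otherwise, Gaussian integration by parts gives $\beta_0=tu$, where

$$
t\,Eg'(tG)=v\lambda\pi_0(1-\pi_0)\sqrt{2/\pi},\qquad G\sim N(0,1).
$$

Choose $\lambda=c_3\min\{1,(\sqrt p/(nv))^{1/2}\}$. For small $c_3$, the solution exists, is at most $\min(v,r_n)$, and satisfies $t\asymp c_3\min(v,r_n)$.

The likelihood ratio of one labeled record against $\lambda=0$ is $1+R\lambda(Y-\pi_0)\operatorname{sign}(u^\top X)$. Let $u,u'$ be independent and uniform on the sphere. The mixture over $u$ satisfies

$$
1+\chi^2=E\Big\{1+v\lambda^2\pi_0(1-\pi_0)\tfrac2\pi\arcsin(u^\top u')\Big\}^n\le E\exp(c_3^2\sqrt p\,|u^\top u'|).
$$

By (F3), the right side tends to one as $c_3\to0$, uniformly in $p$. The total variation distance between the mixture and the null can thus be made smaller than any given constant.

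The target is the point mass at zero under the null, and $N(0,t^2)$ under every alternative. These laws are at least $ct$ apart in $W_1$, and so are their images under $g$. The two-point testing bound proves (a).

For (b), make the total variation distance at most $\zeta$. Since $Q(|u^\top x|<\alpha)\le\alpha$, coverage under the alternatives implies that the event

$$
Q\{x:I(x)\not\subset(-\alpha t,\alpha t)\}\ge1-2\alpha
$$

has mixture probability at least $1-\zeta$. This event does not involve $u$, so its null probability is at least $1-2\zeta$. Under the null we also have $Q\{x:0\in I(x)\}\ge1-\alpha$ with probability at least $1-\zeta$. On both events, $I(x)$ has length at least $\alpha t$ on a set of $Q$-mass at least $1-3\alpha$.

**Part (c).** Let $S$ be constant, let $u$ be uniform on the sphere, and let $Y\mid X\sim\mathrm{Bernoulli}\{g(d\,u^\top X)\}$. Comparison with $\mathrm{Bernoulli}(\pi_0)$ bounds the mutual information between $u$ and the data by $Cnd^2=o(p)$.

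Fix $z'\in(z,z_{\alpha/2})$ and a Lipschitz function $h$ with $1_{[-z,z]}\le h\le1_{[-z',z']}$. Consider any fixed family of intervals with lengths at most $2zd$ and centers $d\,k(x)$. Its coverage is at most

$$
f(u)=E_Q\,h\{u^\top x-k(x)\}.
$$

The function $f$ is Lipschitz on $\mathbb R^p$, with a constant that does not depend on $k$ or $p$.

Couple $u$ with $u^\circ\sim N(0,I/p)$ so that $E\|u-u^\circ\|\to0$. A centered normal law gives the most mass to a centered interval. Therefore

$$
Ef(u)\le\Pr(|G|\le z')+o(1),
$$

uniformly in $k$, and this is bounded away from $1-\alpha$ from below. By (F3), $\Pr\{f(u)\ge1-\alpha\}\le e^{-c'p}$ for large $p$, where $c'>0$ does not depend on $k$.

The event in (c) thus has probability at most $e^{-c'p}$ when $u$ is independent of the data. By (F4), its probability under the joint law is $o(1)$. The same then holds for some fixed $u$. $\blacksquare$

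## B Auxiliary Results

### B1 Proof of Lemma A1

Let $X'$ be an independent copy of $X$. For a complex matrix $\Sigma$ and $r\ge2$, apply (F1) conditionally on $X'$, then Minkowski's inequality, then (F1) again:

$$
\|X^\top\Sigma X'\|_{L^r}^2\le Cr\,\Big\|\sum_j|(\Sigma X')_j|^2\Big\|_{L^{r/2}}\le Cr\sum_j\|(\Sigma X')_j\|_{L^r}^2\le Cr^2\|\Sigma\|_F^2 .
$$

Let $V_1,\dots,V_k$ be independent, with $\Sigma_i=E(V_iV_i^*)$ and $\|\Sigma_i\|_F\le1$. By Fubini's theorem,

$$
E|A(V_1,\dots,V_k)|^2=E\Big\{h(X)\overline{h(X')}\prod_{i=1}^kX^\top\Sigma_iX'\Big\}.
$$

Apply Hölder's inequality with exponent $s'$ for $h(X)\overline{h(X')}$ and exponent $sk$ for each other factor. The right side is at most $\|h\|_{L^{s'}}^2(Csk)^k$.

For $V=A'(V_1,\dots,V_k)$, duality for the Frobenius norm gives

$$
\|E(VV^*)\|_F=\sup_{\|\Sigma_0\|_F\le1}\Big|E\Big\{h(X)\overline{h(X')}\prod_{i=0}^kX^\top\Sigma_iX'\Big\}\Big|.
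$$

The same argument applies with $k+1$ factors. $\blacksquare$

### B2 Proof of Lemma A2

**Part 1: The real solution path.** For any law in $\mathcal G_+$ and any $R>0$,

$$
c(R)I\preceq E\{g'(\beta^\top X)XX^\top\}\preceq CI\qquad\text{for }\|\beta\|\le R. \tag{B.1}
$$

The upper bound holds because $g'$ is bounded. For the lower bound, the Cauchy–Schwarz inequality and (F1) give a $t_R$ such that $E\{(u^\top X)^2;\,|\beta^\top X|>t_R\}\le1/(2M)$ for all unit $u$. On $[-t_R,t_R]$, the continuous function $g'$ has a positive minimum.

The map $\Gamma(\cdot\,;P,g)$ is the gradient of a strictly convex function. Let $\mathcal D(z,z')$ be its Bregman divergence. By (B.1) and convexity along rays, $\mathcal D(z,z')\ge c(\|z\|-2)$ whenever $\|z'\|\le1$.

For $s\in[0,1]$, consider the function $(1-s)\mathcal D(z,0)+s\mathcal D(z,\theta)$. Its gradient is $\Gamma(z;P,g)-s\mu$, and its value at zero is at most $C$. Its minimizer $z(s)$ therefore satisfies

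$$
\Gamma\{z(s);P,g\}=s\mu,\qquad\|z(s)\|\le R_0,
$$

for a constant $R_0$, which we now fix. Note that $z(0)=0$ and $z(1)=\theta$.

On the real line, $|g_L'-g'|\le Ce^{-L/M}\le C\varepsilon$. Hence, for small $\varepsilon_0$, we have $D\tilde\Gamma\succeq c_0I$ on the real ball of radius $R_0+2$. Also

$$
\|\tilde\Gamma\{z(s)\}-s\mu\|\le\eta:=d_1(\tilde P,P)+C\varepsilon .
$$

Choose $c_2$ and $\varepsilon_0$ so that $\eta\le c_0/2$. Minimize the potential of $\tilde\Gamma-s\mu$ over the unit ball around $z(s)$. Its outward derivative on the boundary is positive, so the minimizer $\tilde z(s)$ is interior. It satisfies

$$
\tilde\Gamma\{\tilde z(s)\}=s\mu,\qquad\|\tilde z(s)-z(s)\|\le\eta/c_0\le1/2. \tag{B.2}
$$

**Part 2: Complex extension.** The function $g_L$ is entire of exponential type, so $\tilde\Gamma$ is entire. Let $\|\operatorname{Im}z\|\le c/\sqrt L$ with $c$ small. For $|\omega|\le L$ and $X\sim\tilde P$, (F1) gives

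$$
\|e^{-i\omega(b+\delta z)^\top X}\|_{L^2}\le\sqrt2\,e^{C\omega^2\|\operatorname{Im}z\|^2}\le\sqrt2\,e^{|\omega|/(2M)}.
$$

Integrating against $|\omega|^{j-1}|\chi(\omega)|$ yields $\|g_L^{(j)}\{(b+\delta z)^\top X\}\|_{L^2}\le C^jj!$. Lemma A1 with exponent $2$ then gives

$$
[\tilde\Gamma_j(z)]\le C^j(j+1)^{(j+1)/2}\le(Cj)^{j-1},\qquad j\ge2. \tag{B.3}
$$

In particular, $D^2\tilde\Gamma$ is bounded in operator norm on this region. On a complex ball of radius $c/\sqrt L$ around $\tilde z(s)$, the Jacobian therefore stays within $c_0/2$ of its value at the center. The contraction principle gives a holomorphic inverse on a ball of radius $c'/\sqrt L$ around $s\mu$, with $\|(D\tilde\Gamma)^{-1}\|\le2/c_0$ on its range.

By conjugation symmetry, these local inverses send real points to real points. The images lie in the ball of radius $R_0+2$, where $\tilde\Gamma$ is injective. Two local inverses thus agree on the real part of their common domain, and hence on all of it.

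They define one holomorphic map $Z$ on the $c'/\sqrt L$-neighborhood of the segment $[0,\mu]$. Near zero, it is the inverse used in Step (ii). Since $\|\mu\|\le C$, we can choose $c_1\le1/2$ so that $s\mu$ lies in this neighborhood for every complex $s$ within $2\tau$ of $[0,1]$.

**Part 3: Taylor coefficients of the inverse.** At a point $u$ of this neighborhood, let $H=D\tilde\Gamma\{Z(u)\}$. Expanding $\tilde\Gamma\circ Z=\mathrm{id}$ gives $Z_1=H^{-1}$ and

$$
Z_l=-H^{-1}\operatorname{Sym}\sum_{j=2}^l\ \sum_{l_1+\dots+l_j=l,\ l_i\ge1}\tilde\Gamma_j(Z_{l_1},\dots,Z_{l_j}).
$$

Iterating this recursion writes $Z_l$ as a symmetrized sum over rooted plane trees with $l$ leaves, in which each internal vertex has at least two children. Such a tree has at most $2l-1$ vertices, so there are at most $16^l$ of them.

Each vertex contributes one factor $H^{-1}$. An internal vertex with $j$ children also contributes $\tilde\Gamma_j$, and the numbers $j-1$ sum to $l-1$. By (A.1) and (B.3),

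$$
[Z_l(u)]\le C^l\,l^{\,l-1}. \tag{B.4}
$$

**Part 4: Summation.** Let $f$ take values in a finite-dimensional normed space. Suppose it is holomorphic, with norm at most $A$, within distance $2\tau$ of $[0,1]$. Write $f(s)=\sum_kf_ks^k$ near zero.

We have $\varphi(0)=0$ and $\varphi(1)=1$. Put $R=1+e^{-1/\tau}/2$. For $|z|\le R$, we have $|(1-e^{-1/\tau})z|\le1-e^{-1/\tau}/2$, and so

$$
-\tau\log2\le\operatorname{Re}\varphi(z)\le1+\tau\log2,\qquad|\operatorname{Im}\varphi(z)|\le\pi\tau/2 .
$$

Thus $f\circ\varphi$ is holomorphic and bounded by $A$ on this disk. Its Taylor polynomial of degree $K$, evaluated at one, is $\sum_{k\le K}w_kf_k$. For small $\varepsilon_0$, Cauchy's estimate gives

$$
\Big\|\sum_{k\le K}w_kf_k-f(1)\Big\|\le\frac{AR^{-K}}{R-1}\le2A\exp\Big(\frac1\tau-\frac{e^{1/\tau}}4\Big)\le Ae^{-L}. \tag{B.5}
$$

Apply (B.5) to $f(s)=s^lZ_l(s\mu)$. Its coefficients are $f_k=\binom klZ_k(0)[\mu^{k-l},\cdot\,]$ for $k\ge l$, and zero for $k<l$. Hence $\sum_{k\le K}w_kf_k=B_l(\mu)$.

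For $l=0$, we obtain $\|B(\mu)-\tilde z(1)\|\le Ce^{-L}$. Together with (B.2), this gives both bounds on $B(\mu)$. For $l\ge1$, use the norm $[\,\cdot\,]$, the bound $|s|\le2$ and (B.4) to obtain $[B_l(\mu)]\le C^ll^{\,l-1}$. $\blacksquare$

### B3 Proof of Lemma A3

Since $P\in\mathcal G_+$, we have $d_1(\tilde P,P)\le2d_1(P_N,P)+1/N$. The distance $d_1(P_N,P)$ is the supremum of the empirical process indexed by

$$
f_{u,z}(X)=u^\top X\{g(b^\top X+\delta z^\top X)-g(b^\top X)\}/\delta,\qquad\|u\|\le1,\ \|z\|\le R_0 .
$$

Because $g$ is Lipschitz, $f_{u,z}-f_{u',z'}$ has sub-exponential norm at most $C(\|u-u'\|+\|z-z'\|)$. The index set has $2^{-k}$-nets of log-cardinality at most $Cpk$. Chaining from $f_{0,0}=0$ along these nets and applying (F2) gives

$$
E\,d_1(P_N,P)\le C\sum_{k\ge1}2^{-k}\big(\sqrt{pk/N}+pk/N\big)\le C\sqrt{p/N}.
$$

Likewise, $d_2(\tilde Q,Q)\le2d_2(Q_N,Q)+1/N$. The half-space bound in (F2) gives $E\,d_2(Q_N,Q)\le CT\sqrt{p/N}\le C\kappa_N$. Both $Q$ and $\tilde Q$ lie in $\mathcal G$, so the range $|t|>T$ contributes at most $Ce^{-T^2/M^2}\le Cp/N$ to the Wasserstein distance. $\blacksquare$

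## C Statements of Existing Results

Facts (F1)–(F3) follow from Chapters 2, 5 and 8 of Vershynin (2018). Fact (F4) is the data processing inequality applied to an indicator.

**(F1)** If $E\exp(V^2/\sigma^2)\le2$, then $\|V\|_{L^r}\le C\sigma\sqrt r$ for $r\ge1$, $\Pr(|V|>t)\le2e^{-t^2/\sigma^2}$, and $Ee^{\lambda V}\le2e^{\lambda^2\sigma^2/4}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms.

**(F2)** For $k\ge2$ functions with sub-exponential norm at most $\sigma$,

$$
E\max_j|(P_N-P)f_j|\le C\sigma\big\{\sqrt{(\log k)/N}+(\log k)/N\big\}.
$$

For any law $Q$ on $\mathbb R^p$, $E\sup_H|Q_N(H)-Q(H)|\le C\sqrt{p/N}$, where $H$ ranges over half-spaces.

**(F3)** If $u$ is uniform on the unit sphere of $\mathbb R^p$ and $f$ is 1-Lipschitz, then $\Pr\{|f(u)-Ef(u)|>t\}\le2e^{-cpt^2}$.

**(F4)** Suppose two random elements have mutual information $\mathcal I$, and an event has probability at most $e^{-k}$ under the product of their marginals. Then its probability under the joint law is at most $(\mathcal I+\log2)/k$.

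**(F5)** (Hou, Guo and Cai, 2021, Theorem 1.) Suppose their Assumptions 1 and 2 hold. These require sub-Gaussian covariates, surrogates and residuals, a smooth monotone link, and non-degenerate Hessians and residual variance. Let $s_\beta=\|\beta_0\|_0$, and suppose $s_\gamma\log(p+q)=o(n)$ and $s_\beta\log p=o(N)$. With imputation and risk model penalties of order $\sqrt{\log(p+q)/n}$ and $\sqrt{(\log p)/N}$, the SAS estimator has Euclidean error

$$
O_p\Big\{\sqrt{s_\beta(\log p)/N}+\sqrt{s_\gamma\log(p+q)/n}\Big\}.
$$
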